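# Lipschitz Stability and Instability of Scenario Tree Generation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A multistage stochastic program is usually solved after its input process has been replaced by a scenario tree. The computed decisions therefore depend on the data through two maps. The first turns a process into a tree, and the second turns a tree into optimal values and solutions. Heitsch and Römisch (2011) give Lipschitz estimates for the second map in terms of an $L_r$-distance and a filtration distance. For the first they describe a forward construction that meets a prescribed $L_r$-tolerance.

That construction makes discrete choices, so its output can jump under an arbitrarily small change of the data. Such jumps matter when a model is solved again under perturbations smaller than the tolerance, as in sensitivity analysis. We ask whether they can be avoided: *how small can the Lipschitz constant of an $\varepsilon$-accurate tree generator be?*

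Let $T\ge2$ and $1\le r<\infty$. The root $\xi_1$ is fixed, and $\xi_2,\dots,\xi_T$ take values in $\Xi=[0,1]^d$ with the Euclidean norm. For a compact metric space $X$, let $\mathcal P(X)$ be its set of probability measures, with the Wasserstein distance $W_r$. Following Pflug (2009), put
$$\mathcal Y_T=\Xi,\qquad \mathcal Y_t=\Xi\times\mathcal P(\mathcal Y_{t+1}),\qquad \varrho((x,\nu),(x',\nu'))^r=|x-x'|^r+W_r(\nu,\nu')^r .$$
A process together with its filtration determines an element of $\mathcal P(\mathcal Y_2)$, and $W_r$ on this space is the nested distance. Scenario trees are the elements in which all occurring measures have finite support.

An *$\varepsilon$-generator* is a map $G$ from $\mathcal P(\mathcal Y_2)$ to scenario trees such that $W_r(G(P),P)\le\varepsilon$ for all $P$. We study
$$\Lambda(\varepsilon)=\inf\{\operatorname{Lip}G:\ G\text{ is an }\varepsilon\text{-generator}\}.$$
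There is no restriction on the number of scenarios, their probabilities, the branching structure or the computing time.

Earlier work comes from three directions.

(i) The literature on tree generation studies accuracy and size (see Pflug and Pichler 2026), or the variation of optimal values between runs of a method (Kaut and Wallace 2007).

(ii) Discretizations that preserve $W_1$-Lipschitz constants underlie the approximation theorems of Godefroy and Kalton (2003) and the mollifier of Mou and Zhang (2019). The latter authors observe that their construction loses this property for $W_2$.

(iii) There are obstructions to representing all distributions by random variables on one probability space in a Lipschitz way (Andoni et al. 2018; Mérigot et al. 2020; see also Lavenant 2024).

The results in (iii) concern scenarios with fixed labels, whereas the scenarios of a generator may split, merge and exchange places. Lipschitz maps into unordered $n$-tuples have been studied with constants that depend on $n$ (Goblet 2006). We know of no earlier lower bound that covers all generators.

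In the present paper we prove the following bounds for small $\varepsilon$. Apart from the entry $1$, they hold up to factors depending on $r$, $d$ and $T$.

| Case | Lower bound for $\Lambda(\varepsilon)$ | Upper bound |
|---|---|---|
| $r=1$, or $T=2$ and $d=1$ | | $1$ |
| $1<r<2$, $T=2$ | $\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)^{1/r-1/2}$ if $d\ge3$ | $\log(1/\varepsilon)$ |
| $1<r<2$, $T\ge3$ | $\varepsilon^{-\frac{(r-1)(2-r)}{2r(3r+2)}}$ | finite |
| $r\ge2$, $d(T-1)\ge2$ | $\varepsilon^{-\frac{(r-1)^2}{2r-1}}$ | finite, and $\varepsilon^{-r}$ if $T=2$ |

Thus, **for three or more stages, arbitrarily accurate generators with a common Lipschitz constant exist if and only if $r=1$.** For two stages and $d\ge3$ the same criterion holds, and the growth of $\Lambda$ changes from polylogarithmic to polynomial at exactly $r=2$. For $r=2$ and $d(T-1)\ge2$, every generator has Lipschitz constant at least of order $\varepsilon^{-1/3}$. We do not determine the optimal exponents. Whether $\Lambda$ is bounded remains open in one case, namely $T=d=2$ with $1<r<2$.

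Section 2 contains the lower bounds and Section 3 the constructions. Section 4 transfers lower bounds to procedures that, like the forward construction, start from a list of scenarios and are measured by the $L_r$ and filtration distances.

## 2 Instability of Tree Generators

Throughout, $c$ and $C$ denote positive constants that depend only on $r$, $d$ and $T$. Constants written $C'$ may depend on further data. We often use the fact that $W_r(\nu,\mu)\le\varepsilon$ implies
$$\nu\{x:\operatorname{dist}(x,\operatorname{supp}\mu)\ge\delta\}\le(\varepsilon/\delta)^r.\tag{2.1}$$

Let $K$ be a cube in a finite-dimensional normed space. An $\varepsilon$-generator *on $K$* is a map from $\mathcal P(K)$ to the finitely supported elements of $\mathcal P(K)$ that moves no measure by more than $\varepsilon$.

**Lemma 2.1** *An $L$-Lipschitz $\varepsilon$-generator induces an $L$-Lipschitz $\varepsilon$-generator on the Euclidean cube $[0,1]^m$ for each $m\le d$. If $T\ge3$, it induces one, for each $m\ge1$, on $[0,1]^{1+m}$ with the norm*
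$$\|(u,y)\|=\Big(|u|^r+m^{-1-r}\sum_{j=1}^m|y_j|^r\Big)^{1/r}.\tag{2.2}$$

*Proof* It suffices to find nonexpansive maps $\iota:K\to\mathcal Y_2$ and $\pi:\mathcal Y_2\to K$ with $\pi\iota=\mathrm{id}$, and to take $\mu\mapsto\pi_\#G(\iota_\#\mu)$. In the first case use the first $m$ coordinates of $\xi_2$.

In the second case let $\iota(u,y)$ have $\xi_2=ue_1$, let $\xi_3$ be uniformly distributed on the points $(j-1+y_j)e_1/m$, and let all later values be zero. To define $\pi$, let $u$ be the first coordinate of $\xi_2$. Let $b_j$ be the mean over $((j-1)/m,j/m)$ of the quantile function of the first coordinate of $\xi_3$. Take for $y_j$ the projection of $mb_j-j+1$ onto $[0,1]$. Then $\pi$ is nonexpansive by Jensen's inequality. □

For $r>1$, shifting probability $\delta$ between two separated scenarios has a cost of order $\delta^{1/r}$. A Lipschitz generator must therefore respond to perturbations by moving its scenarios. The next lemma makes this precise.

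**Lemma 2.2** *Let $r>1$, let $U\subset\mathbb R^k$ be open, and let $\Phi:U\to\mathcal P(K)$ be Lipschitz with finitely supported values. For almost every $z\in U$ there are linear maps $V_x$, one for each atom $x$ of $\Phi(z)$, such that the image of $\Phi(z)$ under $x\mapsto x+V_xh$ has distance $o(|h|)$ from $\Phi(z+h)$. In particular,*
$$\|Vh\|_{L_r(\Phi(z))}=\lim_{s\downarrow0}s^{-1}W_r(\Phi(z+sh),\Phi(z)).\tag{2.3}$$

*Proof* For integers $n,l$, let $A$ be the relatively closed set on which $\Phi(z)$ has exactly $n$ atoms, whose masses and mutual distances are at least $1/l$. These countably many sets cover $U$, so we fix one of them.

Let $z,z'\in A$ be close and put $w=W_r(\Phi(z),\Phi(z'))$. Every atom of $\Phi(z)$ has an atom of $\Phi(z')$ within distance $l^{1/r}w$. An optimal plan moves mass at most $(2lw)^r$ between atoms that are not paired in this way. Locally on $A$ we may therefore write $\Phi=\sum_ip_i\delta_{x_i}$, where the $x_i$ are Lipschitz and
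$$|p_i(z)-p_i(z')|\le C'|z-z'|^r.$$

Extend the $x_i$ to Lipschitz maps on $\mathbb R^k$, and let $z$ be a density point of $A$ at which they are differentiable. Let $z+h\in A$ and fix an integer $J$. Join $z$ to $z+h$ through points of $A$ within $o(|h|)$ of $z+jh/J$, $0<j<J$. This gives
$$\limsup_{h\to0}|h|^{-r}|p_i(z+h)-p_i(z)|\le C'J^{1-r}.$$
Since $J$ is arbitrary, the masses change by $o(|h|^r)$, which contributes $o(|h|)$ to $W_r$. The assertion follows for $z+h\in A$, with $V_{x_i}=Dx_i(z)$. Every other point $z+h$ lies within $o(|h|)$ of $A$. □

### 2.1 The Case $r\ge2$

Let $K=[-1,1]^2$ be Euclidean. For an $\ell$-Lipschitz curve $(\nu_s)$ in $\mathcal P(K)$ there is a Borel field $v_s$ with $\|v_s\|_{L_r(\nu_s)}\le\ell$ such that
$$\frac d{ds}\int f_s\,d\nu_s=\int(\partial_sf_s+\nabla f_s\cdot v_s)\,d\nu_s\quad\text{a.e.}\tag{2.4}$$
for every smooth $f$ (Ambrosio et al. 2008, Theorem 8.3.1). If the $\nu_s$ have finite support, (2.4) determines $v_s$ for almost every $s$.

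The *circulation* of a smooth vector field $\alpha$ along such a curve is $\iint\alpha\cdot v_s\,d\nu_s\,ds$. It is additive under concatenation and changes sign under reversal. Along a closed curve it vanishes if $\alpha$ is a gradient. The following estimate is a form of Green's theorem; compare Gangbo et al. (2011).

**Lemma 2.3** *Let $r\ge2$ and let $\Phi:[0,1]^2\to\mathcal P(K)$ be $\ell$-Lipschitz with finitely supported values. The circulation of $\alpha$ along the restriction of $\Phi$ to the boundary of the square has modulus at most*
$$B:=3\ell^2\sup_z\|\operatorname{curl}\alpha\|_{L_{r/(r-2)}(\Phi(z))}.$$

*Proof* For a closed dyadic square $R$, let $\Gamma(R)$ be the circulation along its boundary. Then $\Gamma$ is additive under subdivision.

Fix $z$. Subtract a gradient from $\alpha$ to obtain a smooth field $\tilde\alpha$ that vanishes at every atom of $\Phi(z)$ and has an antisymmetric derivative there. This derivative has norm $|\operatorname{curl}\alpha|/2$. Put $r^*=r/(r-1)\le r$. If $R\ni z$ has side $h$, then
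$$|\Gamma(R)|\le4h\ell\max_{z'\in R}\|\tilde\alpha\|_{L_{r^*}(\Phi(z'))}.$$
The norm on the right is Lipschitz in $z'$ and vanishes at $z$. Hence the upper limit of $|\Gamma(R)|/|R|$, as $R$ shrinks to $z$, is finite at *every* $z$.

At a point given by Lemma 2.2, Hölder's inequality and (2.3) bound the same norm by
$$\tfrac12\,\ell\,|z'-z|\,\|\operatorname{curl}\alpha\|_{L_{r/(r-2)}(\Phi(z))}+o(|z'-z|).$$
So the upper limit is at most $B$ outside a null set $N$.

Fix $\eta>0$ and choose open sets $O_j\supset N$ with $|O_j|<\eta2^{-j}/j$ for $j\ge1$. Call $R$ good if $|\Gamma(R)|\le(B+\eta)|R|$, or if $R\subset O_j$ and $|\Gamma(R)|\le j|R|$ for some $j$. All sufficiently small dyadic squares containing a given point are good. By compactness, repeated subdivision ends with a finite partition into good squares. Summation gives $|\Gamma([0,1]^2)|\le B+2\eta$. □

**Theorem 2.4** *Let $r\ge2$ and $d(T-1)\ge2$. Then $\Lambda(\varepsilon)\ge c\,\varepsilon^{-(r-1)^2/(2r-1)}$ for small $\varepsilon$.*

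*Proof* By Lemma 2.1, a rescaling and the equivalence of norms, it suffices to consider an $L$-Lipschitz $\varepsilon$-generator $G$ on $K=[-1,1]^2\subset\mathbb C$.

Fix an integer $k\ge1$. Let $J$ be uniform on $\{1,\dots,k\}$, and let $U$ be uniform on $[0,1]$ and independent of $J$. For $(a,b)\in[0,1]^2$ let $\mu_{a,b}$ be the law of
$$\exp\big(2\pi i(J+a+bU)/k\big).$$
Then $\Phi(a,b)=G(\mu_{a,b})$ is $9L/k$-Lipschitz. Moreover, $\mu_{0,b}=\mu_{1,b}$, and $\mu_{a,1}$ does not depend on $a$. The circulation along the boundary of the square thus equals the circulation $\Gamma$ along the closed curve $\nu_a=G(\mu_{a,0})$.

Let $\theta$ be the polar angle, and let $\chi$ be a smooth radial function that vanishes for $|x|\le1/4$ and equals $1$ for $|x|\ge1/2$. Take $\alpha=\chi\nabla\theta$. Its curl is supported in $\{|x|\le1/2\}$. By (2.1) and Lemma 2.3,
$$|\Gamma|\le CL^2k^{-2}\varepsilon^{r-2}.\tag{2.5}$$

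On the other hand, $\nu_a$ must follow the $k$ rotating atoms of $\mu_{a,0}$. Choose a smooth $2\pi$-periodic function $g$ with $g(s)=s$ for $|s|\le1$, and put
$$f_a=k^{-1}\chi\,g(k\theta-2\pi a).$$
We have $|\nabla f_a|\le C$ and $|\partial_af_a|\le C/k$. Within distance $1/(2k)$ of $\operatorname{supp}\mu_{a,0}$ we have $\nabla f_a=\alpha$ and $\partial_af_a=-2\pi/k$. The remaining points have $\nu_a$-mass at most $(2k\varepsilon)^r$. Since $f_0=f_1$ and $\nu_0=\nu_1$, formula (2.4) and Hölder's inequality give
$$\Gamma=\iint\big((\alpha-\nabla f_a)\cdot v_a-\partial_af_a\big)\,d\nu_a\,da\ \ge\ \frac{2\pi}k-\frac Ck(k\varepsilon)^r-\frac{CL}k(k\varepsilon)^{r-1}.$$
Together with (2.5) this yields
$$1\le C\big((k\varepsilon)^r+L(k\varepsilon)^{r-1}+L^2k^{-1}\varepsilon^{r-2}\big).$$

Choose $k=\lceil\varepsilon^{-r/(2r-1)}\rceil$ and put $\gamma=(r-1)^2/(2r-1)$. The first term tends to zero with $\varepsilon$. The other two are at most $CL\varepsilon^\gamma$ and $C(L\varepsilon^\gamma)^2$. Hence $L\varepsilon^\gamma\ge c$. □

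### 2.2 The Case $1<r<2$

For $r<2$ a different obstruction is needed. By Lemma 2.2, the velocities of the scenarios depend linearly on the perturbation, while the cheapest transport of the input need not. We exploit this by averaging derivatives over translations, an idea of Lindenstrauss (1964), and by using Hadamard matrices, as Sobczyk (1941) did for projections in $\ell_p$.

**Proposition 2.5** *Let $1<r<2$, let $k$ be a power of $4$, and put $M=200k$. Let $K=[0,1]^{1+2m}$, with points $x=(u,y,y')$, carry a norm satisfying*
$$\max\{|u|,\tau\|x\|_\infty\}\le\|x\|\le2\|x\|_\infty$$
*for some $\tau\in(0,1]$. Suppose that $[0,1]^m$ contains $M^k$ points with mutual $\ell_\infty$-distances at least $\sigma$, and put $\beta=m/(\tau\sigma)$. If $k\beta^r\varepsilon^{r-1}\le c$, then every $\varepsilon$-generator $G$ on $K$ has Lipschitz constant $L\ge ck^{1/r-1/2}$.*

*Proof* Put $s_0=0$ and $s_j=\sqrt k\,e_j$ for $1\le j\le k$. Let $s_{k+1},\dots,s_{2k}$ be the columns of a Hadamard matrix of order $k$. These are orthogonal vectors with entries $\pm1$. Expanding a vector in the basis to which $s_j$ does not belong shows that
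$$|w_i|\le|s_{j,i}|\ \text{ for all }i\quad\Longrightarrow\quad w=\sum_{l=1}^{2k}c_ls_l\ \text{ with }|c_l|\le k^{-1/2}.\tag{2.6}$$

*The inputs.* Denote the $M^k$ given points by $\lambda(a)$, $a\in\mathbb Z^k/M\mathbb Z^k$. For each $a$ and $0\le j\le2k$, the *edge $(a,j)$* is the segment
$$u\mapsto\big(u,\ (1-u)\lambda(a),\ u\lambda(a+s_j)\big),\qquad 0\le u\le1.$$
Distinct edges meet only at endpoints.

Put $\omega=2\pi/M$ and $\phi(y)=(2M)^{-k}\prod_i(2+\cos\omega y_i)$. For every $y\in\mathbb R^k$,
$$\sum_a\phi(a-y)=1,\qquad\sum_a\phi(a-y)\cos\omega(a_i-y_i)=\tfrac14,\qquad|\partial_i\log\phi(y)|\le\omega.\tag{2.7}$$
Let $Y=\sum_{l=1}^{2k}U_ls_l$, where the $U_l$ are independent and uniform on $[0,1]$. For $z\in\mathbb R^k$ put $p_a(z)=\mathbb E\phi(a-z-Y)$. Let $\mu_z$ spread mass $p_a(z)/(2k+1)$ uniformly over each edge $(a,j)$.

Fix $j\ge1$ and put $q_a=\mathbb E\phi(a-z-Y+U_js_j)$. Integration over $U_j$ shows that the derivative of $p_a$ in direction $s_j$ is $\dot p_a=q_{a-s_j}-q_a$. By (2.7), both $q_a$ and $q_{a-s_j}$ are at most $2p_a$. On the edge $(a,l)$ consider the flux
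$$\frac{(1-u)\dot p_a}{2k+1}+\mathbf 1_{\{l=j\}}q_a-\mathbf 1_{\{l=0\}}q_{a-s_j}$$
in the direction of increasing $u$. It balances at all endpoints and solves the continuity equation for $\mu_z$ as $z$ moves in direction $s_j$.

The corresponding speed is at most $Ck$ on the edges with $l\in\{0,j\}$, which carry mass $2/(2k+1)$. It is at most $C$ elsewhere. A solution of the continuity equation with bounded velocity is a superposition of integral curves (Ambrosio et al. 2008, Theorem 8.2.1). Therefore
$$W_r(\mu_z,\mu_{z+bs_j})\le Ck^{1-1/r}|b|\qquad(b\in\mathbb R).$$
So $\Phi(z)=G(\mu_z)$ is Lipschitz and periodic. At almost every $z$, Lemma 2.2 gives
$$\|Vs_j\|_{L_r(\Phi(z))}\le B:=CLk^{1-1/r},\qquad1\le j\le2k.\tag{2.8}$$

*The test functions.* Take a smooth product function $\zeta:\mathbb R^m\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^m$, is supported in $(-\frac12,\frac12)^m$, and satisfies $\|\nabla\zeta\|_1\le Cm$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $u\le\frac13$ and $1$ for $u\ge\frac23$. Define
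$$g_i(z,y)=\sum_a\zeta\Big(\frac{y-\lambda(a)}\sigma\Big)\sin\omega(a_i-z_i),$$
$$f_i(z,x)=(1-\chi(u))\,g_i\Big(z,\frac y{1-u}\Big)+\chi(u)\,g_i\Big(z,\frac{y'}u\Big).$$
On $K$, the $x$-derivatives of $f_i$ and of $\omega^{-1}\partial_{z_i}f_i$ have norm at most $C\beta$. On the open $\ell_\infty$-neighborhood of radius $\sigma/24$ of the edge $(a,j)$,
$$f_i=(1-\chi(u))\sin\omega(a_i-z_i)+\chi(u)\sin\omega(a_i+s_{j,i}-z_i).\tag{2.9}$$
Let $N$ be the union of these neighborhoods. By (2.1), $\Phi(z)(K\setminus N)\le(24\beta\varepsilon)^r$.

The functions $F_i(z)=\int f_i(z,\cdot)\,d\Phi(z)$ are Lipschitz and periodic, so $\sum_i\partial_iF_i$ has mean zero. By Lemma 2.2, almost everywhere,
$$\sum_i\partial_iF_i=\sum_i\int\partial_{z_i}f_i\,d\Phi(z)+\int\sum_iD_xf_i[V_xe_i]\,d\Phi(z).\tag{2.10}$$

We estimate the two terms. Since $|Y_i|\le2k$ and $|s_{j,i}|\le k$, formulas (2.7) and (2.9) give
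$$-\int\partial_{z_i}f_i\,d\mu_z\ge\omega\big(\tfrac14-3k\omega\big)\ge\omega/8.$$
The first term in (2.10) is thus at most $-k\omega(\frac18-C\beta\varepsilon)$.

On $N$, the integrand of the second term is $\chi'(u)$ times the first coordinate of $V_xw$, for a vector $w$ with $|w_i|\le\omega|s_{j,i}|$. By (2.6) and (2.8), the integral over $N$ is at most $C\omega k^{1/2}B$. On $K\setminus N$ we use $e_i=k^{-1/2}s_i$ and Hölder's inequality, and obtain the bound $Ck^{1/2}\beta B(\beta\varepsilon)^{r-1}$.

Finally $k\omega=\pi/100$. Taking the mean of (2.10) gives
$$\tfrac18-C\beta\varepsilon\le Ck^{-1/2}B\,(1+k\beta^r\varepsilon^{r-1}).$$
The hypothesis makes $\beta\varepsilon$ small. Hence $B\ge ck^{1/2}$, which is the assertion. □

**Theorem 2.6** *Let $1<r<2$ and let $\varepsilon$ be small. Then*
$$\Lambda(\varepsilon)\ge c\,\varepsilon^{-\frac{(r-1)(2-r)}{2r(3r+2)}}\quad\text{if }T\ge3,\qquad\Lambda(\varepsilon)\ge c\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{\frac1r-\frac12}\quad\text{if }d\ge3.$$

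*Proof* If $T\ge3$, apply Lemma 2.1 with $2k$ in place of $m$. Proposition 2.5 then applies with $m=k$, $\sigma=1/M$ and $\tau=(2k)^{-1-1/r}$. Here $k\beta^r\le Ck^{3r+2}$, so we may take $k$ of order $\varepsilon^{-(r-1)/(3r+2)}$.

If $d\ge3$, use the Euclidean cube $[0,1]^3$ with $m=\tau=1$ and $\sigma=M^{-k}$. Now $k$ may be taken of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. □

## 3 Generating Stable Scenario Trees

In every construction of this section the number of scenarios is bounded independently of the input. We make no attempt to keep this number small.

### 3.1 Nonexpansive Generators

The one-stage step in the next proof is a version, for probability measures, of the convolution argument of Godefroy and Kalton (2003).

**Theorem 3.1** *If $r=1$, or if $T=2$ and $d=1$, there is a nonexpansive $\varepsilon$-generator for every $\varepsilon>0$.*

*Proof* If $T=2$ and $d=1$, replace the quantile function by its means over $n$ equal intervals. This is nonexpansive by Jensen's inequality. By monotonicity, its error is at most $n^{-1/r}$.

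Let $r=1$. We first treat a compact convex set $K$ in a finite-dimensional normed space. We claim that there are a finite set $F\subset K$ and a nonexpansive map $S:K\to\mathcal P(F)$ with $W_1(S(x),\delta_x)\le\varepsilon$.

We may assume that $K\subset\mathbb R^m$ has $0$ as an interior point. Choose $\eta\in(0,1)$ with $\eta\operatorname{diam}K\le\varepsilon$, and a smooth probability density $\kappa$ supported in $\eta K$. Let $S(x)$ give each $v\in h\mathbb Z^m$ a mass proportional to $\kappa(v-(1-\eta)x)$. This measure is supported in $K$, within distance $\varepsilon$ of $x$. As $h\to0$, convergence of Riemann sums gives
$$\int f\,dS(x)\ \longrightarrow\ \int f((1-\eta)x+y)\,\kappa(y)\,dy\quad\text{in }C^1(K),$$
uniformly over all $1$-Lipschitz $f$ with $f(0)=0$. The limit is $(1-\eta)$-Lipschitz. For small $h$, Kantorovich–Rubinstein duality therefore shows that $S$ is nonexpansive.

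We now obtain such maps $S_t:\mathcal Y_t\to\mathcal P(F_t)$, with $F_t$ a finite set of subtrees, by backward induction. The claim covers $t=T$. Given $S_t$, the map $\bar S_t(\nu)=\int S_t\,d\nu$ is nonexpansive and has the same error bound. Thus $(x,\nu)\mapsto(x,\bar S_t(\nu))$ maps $\mathcal Y_{t-1}$ nonexpansively into $\Xi\times\mathcal P(F_t)$.

Because $r=1$, the metric on this finite-dimensional convex set comes from a norm. Composing with the map from the claim gives $S_{t-1}$. The errors add, so we use the tolerance $\varepsilon/T$ in every step and take $G=\bar S_2$. □

### 3.2 Lipschitz Generators of Any Order

Let $1/\delta\ge2$ be an integer and let $\mathcal V=\{0,\delta,\dots,1\}^d$. Define a partition of unity $(\phi_v)_{v\in\mathcal V}$ on $\Xi$ by taking $\phi_v(x)$ proportional to $\prod_i\operatorname{sech}((x_i-v_i)/\delta)$. Then
$$|\nabla\log\phi_v|\le C/\delta,\qquad c\le\phi_v(x)\,e^{\|x-v\|_1/\delta}\le C,\qquad\sum_v\phi_v(x)|x-v|^r\le C\delta^r.\tag{3.1}$$
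The next proof uses the relaxed categorical variables of Maddison et al. (2017).

**Theorem 3.2** *For all $r$, $d$, $T$ and $\varepsilon>0$ we have $\Lambda(\varepsilon)<\infty$. If $T=2$, then $\Lambda(\varepsilon)\le C\varepsilon^{-r}$ for small $\varepsilon$.*

*Proof* We may assume $\varepsilon\le1/2$. By backward induction, subtrees with equal branching probabilities are dense in $\mathcal Y_2$. After repeating branches, we obtain an $\varepsilon$-net $x_1,\dots,x_m$, $m\ge2$, of such subtrees with a common shape. Regard them as vectors of node values with the norm $(\sum_t\mathbb E|\xi_t|^r)^{1/r}$. This norm dominates $\varrho$, and the $x_i$ have mutual distances at most $C$.

Choose a positive partition of unity on $\mathcal Y_2$ such that every $\log\phi_i$ is $\kappa$-Lipschitz and $\sum_i\phi_i(x)\varrho(x,x_i)^r\le C\varepsilon^r$. For large $\kappa$, weights proportional to $\exp(-\kappa\varrho(x,x_i)/2)$ have these properties. If $T=2$, use (3.1) instead, which gives $\kappa\le C/\varepsilon$.

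Let $p_i=\int\phi_i\,dP$ and $b=\varepsilon^{-r}\ge2$. With independent standard exponential variables $E_i$, put
$$\pi_i=\frac{(p_i/E_i)^b}{\sum_j(p_j/E_j)^b},\qquad X(P)=\sum_i\pi_ix_i.$$
We claim that
$$\mathbb E[\pi_i(1-\pi_i)]\le6p_i/b.\tag{3.2}$$
Write $\pi_i=(1+(E_iS/p_i)^b)^{-1}$, where $S=(\sum_{j\ne i}(p_j/E_j)^b)^{1/b}$. Given $S$, the variable $E_iS/p_i$ has density at most $p_i/S$. Furthermore,
$$\int_0^\infty\frac{s^b}{(1+s^b)^2}\,ds\le\frac3b,\qquad\mathbb E\frac1S\le\mathbb E\min_{j\ne i}\frac{E_j}{p_j}=\frac1{1-p_i}.$$
This proves (3.2) when $p_i\le1/2$. For the remaining index, if there is one, use $\pi_i(1-\pi_i)\le\sum_{j\ne i}\pi_j(1-\pi_j)$.

The index $I$ of the largest $\pi_i$ has distribution $p$, and $\|X-x_I\|\le C\sum_i\pi_i(1-\pi_i)$. By (3.2), the law of $X(P)$ is within $C\varepsilon$ of $P$.

Let $(Y,Y')$ be an optimal coupling of $P$ and $P'$. For $0\le s\le1$ take normalized weights $\phi_i^s\propto\phi_i(Y)^{1-s}\phi_i(Y')^s$ and put $p_i(s)=\mathbb E\phi_i^s$. Jensen's inequality gives
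$$\sum_ip_i|\dot p_i/p_i|^r\le(2\kappa)^rW_r(P,P')^r.$$
Along this path $\dot X=b\sum_i\pi_i(x_i-X)\dot p_i/p_i$, and $\|x_i-X\|\le C(1-\pi_i)$. A second use of Jensen's inequality, together with (3.2), yields
$$\mathbb E\|\dot X\|^r\le Cb^{r-1}\kappa^rW_r(P,P')^r.$$
Thus $P\mapsto X(P)$ is $C\kappa\varepsilon^{1-r}$-Lipschitz into $L_r$.

Its image is compact. Conditional expectation with respect to a suitable finite $\sigma$-field therefore changes every $X(P)$ by at most $\varepsilon$, and it does not increase the Lipschitz constant. The laws of these conditional expectations form a $C\varepsilon$-generator. □

### 3.3 A Logarithmic Bound for Two Stages

For $r<2$ local constructions can be glued together, since the inverse distance to a subspace of codimension two is locally $r$-integrable. We use the retraction onto a skeleton and the averaging over shifts of Federer and Fleming (1960); compare also Bethuel (1991).

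Let $\mathcal E_n\subset\mathcal P(\Xi)$ be the set of uniform measures on $n$ points, with repetitions allowed. We say that a map $\Phi$ has *speed at most* $B(z,h)$ if it is locally Lipschitz and
$$\limsup_{s\to0}W_r(\Phi(z+sh),\Phi(z))/|s|\le B(z,h)\quad\text{for all }z,h.$$

**Lemma 3.3** *Let $r<2$, $D\ge2$ and $\lambda>0$. Let finitely many open balls $U_l$ cover the compact set $Z\subset\mathbb R^D$. For $z\in\bigcup\bar U_l$ let measures $\nu_z\in\mathcal P(\Xi)$ and norms $\|\cdot\|_z$ be given, the norms depending continuously on $z$. Suppose that for every $\eta>0$ there are $n$ and maps $\Psi_l:U_l\to\mathcal E_n$ of speed at most $\lambda\|h\|_z$ with $W_r(\Psi_l(z),\nu_z)\le\eta$.*

*Then for every $\eta>0$ there are $n'$ and a map $\Phi$ from a neighborhood of $Z$ to $\mathcal E_{n'}$ of speed at most $2\lambda\|h\|_z$ with $W_r(\Phi(z),\nu_z)\le\eta$.*

*Proof* We shall choose a large integer $M$, then a small mesh $\sigma$, and then a small $\tau>0$. The constants $C'$ depend on none of these. Take maps $\Psi_l$ of accuracy $\sigma$. As a uniform limit of such maps, $z\mapsto\nu_z$ is $C'$-Lipschitz on each ball.

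Fix a shift $b\in[0,M)^D$ and use the coordinates $y=z/\sigma+b$. Call the hyperplanes $y_i\in\frac12+M\mathbb Z$ *walls*. The points at distance at least $\frac12$ from all walls form disjoint closed cubes, which we call *cores*. Let $\Sigma$ be the union of the unit edges of the lattice $\mathbb Z^D$.

If $M\sigma$ is small, each core near $Z$ lies in some $U_l$, and we put $\Psi=\Psi_l$ on it. An edge of $\Sigma$ that is not contained in a core joins two cores. The values at its endpoints are within $C'\sigma$ of each other, and we interpolate them linearly along an optimal matching. This defines $\Psi$ near $Z$ on the union of $\Sigma$ and the cores. It is locally $C'\sigma$-Lipschitz in $y$ and lies within $C'\sigma$ of $\nu$.

Let $m_i$ be a point of $\frac12+\mathbb Z$ nearest to $y_i$, and let $a(y)$ be the second smallest of the numbers $|y_i-m_i|$. For $a(y)>0$ put
$$\pi_i(y)=m_i+\tfrac12\max\{-1,\min\{1,(y_i-m_i)/a(y)\}\}.$$
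At most one coordinate of $\pi(y)$ is not an integer, so $\pi(y)\in\Sigma$. The local Lipschitz constant of $\pi$ is at most $C'/a(y)$. Each $\pi_i(y)$ lies between $y_i$ and a nearest integer, so $\pi$ maps every core into itself.

Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$ that equals $1$ off the cores and vanishes off the layer $\mathcal L$ of points within $\frac32$ of a wall. Then $\tilde\pi(y)=y+\chi(y)(\pi(y)-y)$ lies in the domain of $\Psi$. Let $\Phi_b(z)$ be the image of $\Psi(\tilde\pi(y))$ under the contraction
$$x\mapsto\min\{1,a(y)/\tau\}\,x,$$
and put $\Phi_b(z)=\delta_0$ if $a(y)=0$. This map has speed at most $\lambda\|h\|_z+C'g(y)|h|$, where
$$g=\frac{\mathbf 1_{\mathcal L}}{\max\{a,\tau\}}+\frac{\mathbf 1_{\{a\le\tau\}}}{\sigma\tau}.$$
It lies within $C'\sigma$ of $\nu_z$ unless $a(y)\le\tau$.

In each unit lattice cube, the set $\{a\le s\}$ has measure at most $C's^2$. Since $r<2$, the function $a^{-r}$ is integrable there. The layer $\mathcal L$ consists of a fraction at most $C'/M$ of these cubes. The mean of the periodic function $g^r$ is therefore at most
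$$C'/M+C'\sigma^{-r}\tau^{2-r},$$
which our order of choices makes arbitrarily small.

Both $g^r$ and $\mathbf 1_{\{a\le\tau\}}$ are Riemann integrable. Their averages over $b$ in a sufficiently fine regular grid of $[0,M)^D$ are thus small uniformly in $z$. Let $\Phi$ be the mixture, with equal weights, of the corresponding $\Phi_b$. The convexity of $W_r^r$ under mixtures and Minkowski's inequality give both assertions. □

**Theorem 3.4** *Let $T=2$ and $1<r<2$. Then $\Lambda(\varepsilon)\le C\log(1/\varepsilon)$ for small $\varepsilon$.*

*Proof* *Step 1: reduction to finitely many parameters.* Put $z(\mu)=(\int\phi_v\,d\mu)_{v\in\mathcal V}$. These vectors form a compact subset $Z$ of the relative interior of the probability simplex. We work in its affine hull, whose tangent space is $H=\{h:\sum_vh_v=0\}$.

Make $\mathcal V$ a graph with edges $e$ from $e^-=v$ to $e^+=v+\delta e_i$. For a flow $j=(j_e)$ let $Aj\in H$ be its net inflow at the vertices. Define
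$$|j|_z=\delta\Big(\sum_e|j_e|^rz_{e^-}^{1-r}\Big)^{1/r},\qquad\|h\|_z=\min\{|j|_z:Aj=h\}.$$

In dimension one, (3.1) gives
$$\Big|\frac d{dx}\sum_{v'>v}\phi_{v'}\Big|\le\frac C\delta\min\Big\{\sum_{v'>v}\phi_{v'},\sum_{v'\le v}\phi_{v'}\Big\}\le\frac C\delta\phi_v.$$
The weights are products of their one-dimensional versions. Hence a point $x$ moving with velocity $w$ changes $(\phi_v(x))_v$ at a rate $Aj$, where $|j_e|\le C|w|\phi_{e^-}(x)/\delta$.

Interpolate an optimal coupling of $\mu$ and $\mu'$ linearly and average these flows. By Hölder's inequality, we obtain a smooth curve in $Z$ from $z(\mu)$ to $z(\mu')$ with
$$\|\dot z\|_z\le CW_r(\mu,\mu').\tag{3.3}$$

*Step 2: a linear choice of flows.* For each $z$ there is a linear right inverse $R_z$ of $A$ such that
$$|R_zh|_z\le C\log|\mathcal V|\ \|h\|_z.\tag{3.4}$$
This is a form of the routing theorem of Englert and Räcke (2009). We include a derivation that covers our weights.

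Every metric on $\mathcal V$ is dominated by a random tree metric on $\mathcal V$ that stretches each distance by at most $C\log|\mathcal V|$ in expectation (Fakcharoenphol et al. 2004; Gupta 2001). A tree on $\mathcal V$, with a simple grid path chosen for each tree edge, defines a right inverse $R$ of $A$: send the unique tree flow along these paths. There are finitely many such $R$. Apply the quoted result to the shortest-path metric with edge lengths $\ell$. It gives
$$\min_R\ \ell^\top|RA|\,w\le C\log|\mathcal V|\ \ell^\top w\tag{3.5}$$
for all positive vectors $\ell,w$, and by continuity for all nonnegative ones. Absolute values are taken entrywise.

Let $\Delta$ be the diagonal matrix with $|j|_z=\|\Delta j\|_r$. For probability vectors $a,b$ on the edges, the expression
$$(a^{1-1/r})^\top\Delta|RA|\Delta^{-1}b^{1/r}$$
is jointly concave in $(a,b)$. By (3.5), its minimum over $R$ is at most $C\log|\mathcal V|$. By the minimax theorem, some convex combination of the matrices $\Delta|RA|\Delta^{-1}$ has $\ell_r$-operator norm at most $C\log|\mathcal V|$. The same combination of the operators $R$ satisfies (3.4).

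*Step 3: local generators.* On the torus $\mathbb R^d/2\mathbb Z^d$, let $\psi$ be the periodization of the probability density proportional to $\prod_i\operatorname{sech}(x_i/\delta)$. Put $\rho_z=\sum_vz_v\psi(\cdot-v)$. Let $\nu_z$ be the image of $\rho_z$ under the nonexpansive map that folds the torus onto $\Xi$. By (3.1), $W_r(\nu_{z(\mu)},\mu)\le C\delta$.

For an edge $e$ and a flow $j$ put
$$J_e=(e^+-e^-)\int_0^1\psi\big(\cdot-e^--s(e^+-e^-)\big)\,ds,\qquad J(j)=\sum_ej_eJ_e.$$
Then $-\operatorname{div}J(j)=\sum_v(Aj)_v\psi(\cdot-v)$ and $|J_e|\le C\delta\,\psi(\cdot-e^-)$. Jensen's inequality gives
$$\|J(j)/\rho_z\|_{L_r(\rho_z)}\le C|j|_z.\tag{3.6}$$

Fix $y\in Z$. For $z$ near $y$, let $S_y(z,\cdot)$ be the time-one flow of the smooth fields
$$J(R_y(z-y))/\rho_{y+s(z-y)},\qquad0\le s\le1,$$
as in Moser (1965). It is smooth in both variables and carries $\rho_y$ to $\rho_z$. Its derivative at $z=y$ in direction $h$ is $J(R_yh)/\rho_y$. By (3.4), (3.6) and continuity, there is a ball $U_y$ around $y$ on whose closure
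$$\|D_zS_y(z,\cdot)h\|_{L_r(\rho_y)}\le C\log|\mathcal V|\ \|h\|_z.$$

Approximate $\rho_y$ weakly by uniform measures on $n$ points, apply $S_y(z,\cdot)$, and fold onto $\Xi$. By equicontinuity, the resulting maps $U_y\to\mathcal E_n$ converge uniformly to $\nu_z$. For large $n$ they have speed at most $C\log|\mathcal V|\,\|h\|_z$.

*Step 4: gluing.* Cover $Z$ by finitely many $U_y$, apply Lemma 3.3 with $\eta=\delta$, and put $G(\mu)=\Phi(z(\mu))$. The error of $G$ is at most $C\delta$. By (3.3), its Lipschitz constant is at most $C\log|\mathcal V|$. It remains to take $\delta$ of order $\varepsilon$. □

## 4 Consequences for the Forward Tree Construction

The forward construction of Heitsch and Römisch (2011, Algorithm 7.1) receives a list of scenarios. Its output may depend on the order of the list, and its error is measured in $L_r$. We show that neither feature removes the obstruction.

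Call a process with $N$ equiprobable scenarios a *fan* if their second components are distinct. Two fans on the same index set generate the same filtration, so the filtration distances $D_{\rm f}$ and $D_{\rm f}^*$ between them vanish.

We compare outputs by $W_r$ on the path space $K=\Xi^{T-1}$ with the norm $(\sum_t|x_t|^r)^{1/r}$. This distance is dominated by both the $L_r$-distance and the nested distance. The hypotheses below are therefore weaker than their counterparts for either of those distances.

**Corollary 4.1** *Fix $n$, $L$ and a small $\varepsilon>0$. Suppose that for infinitely many $N$ there is a map $\mathcal A_N$ from fans with $N$ scenarios to distributions on $K$ with at most $n$ atoms such that*
$$W_r(\mathcal A_N\xi,\operatorname{law}\xi)\le\varepsilon,\qquad W_r(\mathcal A_N\xi,\mathcal A_N\tilde\xi)\le L\big(\|\xi-\tilde\xi\|_r+D_{\rm f}^*(\xi,\tilde\xi)\big).$$
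*If $r\ge2$ and $d(T-1)\ge2$, then $L\ge c\,\varepsilon^{-(r-1)^2/(2r-1)}$. If $1<r<2$ and $d(T-1)\ge3$, then $L\ge c\,(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{1/r-1/2}$. The constant $c$ does not depend on $n$.*

*Proof* Regard fans as step functions on $N$ equal subintervals of $[0,1]$. They are dense among all $K$-valued step functions of this form, and the set $\mathcal Q$ of distributions with at most $n$ atoms is compact. So $\mathcal A_N$ extends to all such step functions by continuity.

Compose this extension with the conditional expectation onto the step functions, and take a pointwise cluster point as $N\to\infty$. We obtain an $L$-Lipschitz map $g:L_r([0,1];K)\to\mathcal Q$ with $W_r(g(\xi),\operatorname{law}\xi)\le\varepsilon$.

The set of all such maps is compact under pointwise convergence. The group of measure-preserving automorphisms $S$ of $[0,1]$, with the weak topology, acts on it by $(Sg)(\xi)=g(\xi\circ S)$. The action is jointly continuous because the maps have a common Lipschitz constant. Every continuous action of this group on a nonempty compact Hausdorff space has a fixed point (Giordano and Pestov 2002). We may thus assume that $g(\xi\circ S)=g(\xi)$ for all $S$ and $\xi$.

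Let $\xi$ and $\xi'$ have the same law. Matching the preimages of the cells of a fine partition of $K$ makes $\|\xi\circ S-\xi'\|_r$ arbitrarily small. Hence $g$ depends only on the law of its argument. Since every coupling can be realized on $[0,1]$, the map $g$ is an $L$-Lipschitz $\varepsilon$-generator on $K$. Apply Theorems 2.4 and 2.6 with two stages and dimension $d(T-1)$, using the equivalence of norms on $K$. □

*Remark 4.1* The numerical experiments of Heitsch and Römisch (2011) use $r=2$ and trivariate data. In that setting, consider any modification of the forward construction whose number of output scenarios is bounded independently of $N$. By Corollary 4.1, it cannot keep its Lipschitz constant below $c\,\varepsilon^{-1/3}$ as $N$ grows. This is a worst-case statement about the trees. It does not assert that the optimal value of a particular program, or the tree for a particular data set, is equally sensitive.

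## References

Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser, Basel (2008)

Andoni, A., Naor, A., Neiman, O.: Snowflake universality of Wasserstein spaces. Ann. Sci. Éc. Norm. Supér. **51**, 657–700 (2018)

Bethuel, F.: The approximation problem for Sobolev maps between two manifolds. Acta Math. **167**, 153–206 (1991)

Englert, M., Räcke, H.: Oblivious routing for the $L_p$-norm. In: Proc. 50th IEEE FOCS, pp. 32–40 (2009)

Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69**, 485–497 (2004)

Federer, H., Fleming, W.H.: Normal and integral currents. Ann. Math. **72**, 458–520 (1960)

Gangbo, W., Kim, H.K., Pacini, T.: Differential forms on Wasserstein space and infinite-dimensional Hamiltonian systems. Mem. Am. Math. Soc. **211** (2011)

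Giordano, T., Pestov, V.: Some extremely amenable groups. C. R. Math. Acad. Sci. Paris **334**, 273–278 (2002)

Goblet, J.: Lipschitz extension of multiple Banach-valued functions in the sense of Almgren. arXiv:math/0609606 (2006)

Godefroy, G., Kalton, N.J.: Lipschitz-free Banach spaces. Studia Math. **159**, 121–141 (2003)

Gupta, A.: Steiner points in tree metrics don't (really) help. In: Proc. 12th ACM-SIAM SODA, pp. 220–227 (2001)

Heitsch, H., Römisch, W.: Stability and scenario trees for multistage stochastic programs. In: Infanger, G. (ed.) Stochastic Programming, Chapter 7. Springer, New York (2011)

Kaut, M., Wallace, S.W.: Evaluation of scenario-generation methods for stochastic programming. Pac. J. Optim. **3**, 257–271 (2007)

Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260 (2024)

Lindenstrauss, J.: On nonlinear projections in Banach spaces. Michigan Math. J. **11**, 263–287 (1964)

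Maddison, C.J., Mnih, A., Teh, Y.W.: The Concrete distribution: a continuous relaxation of discrete random variables. In: Proc. ICLR (2017)

Mérigot, Q., Delalande, A., Chazal, F.: Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. In: Proc. AISTATS (2020). arXiv:1910.05954

Moser, J.: On the volume elements on a manifold. Trans. Am. Math. Soc. **120**, 286–294 (1965)

Mou, C., Zhang, J.: Wellposedness of second order master equations for mean field games with nonsmooth data. arXiv:1903.09907 (2019)

Pflug, G.Ch.: Version-independence and nested distributions in multistage stochastic optimization. SIAM J. Optim. **20**, 1406–1420 (2009)

Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)

Sobczyk, A.: Projections in Minkowski and Banach spaces. Duke Math. J. **8**, 78–106 (1941)
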